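# Unit Selection and Simpson's Paradox

Claude

*Autonomous unpublished manuscript*

## Abstract

The benefit function of Li and Pearl can usually only be bounded, so groups are compared through a number taken from within the bounds. We ask whether this number can be chosen, as a function of a group's own data, so that a union of groups never scores above all of its parts or below all of them. For finite treatments and outcomes and exactly known distributions, we determine the smallest possible worst-case reversal and construct an estimate that attains it. When reversals can be avoided, exactly one estimate avoids them.

In the binary case, consider the interval between the complier and defier payoffs and the interval between the other two payoffs. With experimental data, the smallest reversal is half the distance between these intervals. Once observational data are added, it is half the distance between their midpoints. With both kinds of data, reversals are avoidable exactly under gain equality, or additivity in the nonbinary case. In nonbinary problems with distinct payoffs, experimental data alone force additivity. Finally, for two treatments and both kinds of data, every deterministic selection rule obeying the sure-thing principle incurs, on some group, a loss that is provable from the data and at least as large as the minimax regret. A weighted A/B test attains this value.

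## 1 Introduction

A company offering a discount wants to reach customers who would buy with it and would not buy without it. A health agency has a similar aim when it allocates a vaccine. Li and Pearl [2019] formalized such goals by attaching a payoff to each counterfactual response type. They bounded the average payoff of a group, called its benefit function, using experimental and observational data. They also showed that it is identified under monotonicity, or under a linear condition on the payoffs called gain equality. In other cases a decision maker has to turn an interval into a score or a verdict, and the usual choice is the midpoint [Li and Pearl, 2022; 2024].

Groups, however, can be merged and divided. The true benefit of a union is a weighted average of the benefits of its parts. If a method recommends the discount for men and for women, it should therefore recommend it for all customers. This paper asks whether any method that respects the bounds can promise this, and how close it can come.

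The requirement that a whole lie between its parts is well known. Its failure is the amalgamation paradox of Good and Mittal [1987], a version of Simpson's paradox. It has been studied for identified effect measures, such as odds and hazard ratios, under the names of collapsibility and logic-respecting measures [Greenland et al., 1999; Didelez and Stensrud, 2022]. Its counterparts in decision theory are betweenness [Chew, 1983; Dekel, 1986] and the sure-thing principle [Savage, 1954; Pearl, 2016]. Gong and Meng [2021] relate Simpson's paradox to the updating of imprecise probabilities. In our problem the target itself is collapsible, and the difficulty comes from choosing a point in its identified interval.

The closest result on counterfactual payoffs is due to Koch and Imai [2026]. They prove that an expected counterfactual loss is identified under unconfoundedness exactly when the loss is additive in the potential outcomes, a condition that generalizes gain equality. They also exhibit defects of minimax and minimax regret, the criteria used by Ben-Michael et al. [2024]. Huang and Darwiche [2026] study when a partially specified model determines the best unit without determining its score.

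An identified benefit function automatically lies between its subgroup values, so our requirement asks less than identification. We show that it can be met on an open set of binary benefit vectors when only experimental data are used. With observational data it already forces additivity. For finite outcomes, this derives additivity from a weaker hypothesis than that of Koch and Imai. Our lower bounds apply to all estimates at once, and they are attained.

## 2 Preliminaries

Let the treatment $X$ take values $x_1,\dots,x_m$ and the outcome $Y$ take values $y_1,\dots,y_n$, where $m,n\ge2$. An individual has *response type* $t\in\{1,\dots,n\}^m$ if $Y_{x_j}=y_{t_j}$ for every $j$. Selecting this individual yields a payoff $b(t)$. A group is specified by characteristics $z$ that are not affected by $X$, and its benefit is

$$f=\sum_t b(t)P(t|z).$$

The joint distribution of the type and the naturally chosen treatment is unrestricted.

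When $m=n=2$, we write $x,x'$ and $y,y'$ for the values, and put $p=P(y_x|z)$ and $q=P(y_{x'}|z)$. Compliers $(y_x,y'_{x'})$, always-takers $(y_x,y_{x'})$, never-takers $(y'_x,y'_{x'})$ and defiers $(y'_x,y_{x'})$ have payoffs $\beta,\gamma,\theta,\delta$. Let

$$\sigma=\beta-\gamma-\theta+\delta.$$

*Gain equality* is the condition $\sigma=0$.

In general, a function of the type is *additive* if it has the form $a(t)=\sum_j a_j(t_j)$. The group means of additive functions are exactly the affine functions of the experimental probabilities. We call them *A/B scores*. Two types are *neighbors* if they differ in one coordinate. A *subtable* of $b$ is obtained by restricting each coordinate to a subset of its values. The *interaction* of a $2\times2$ subtable is the difference of its two diagonal sums.

We consider two settings.

- In the **experimental setting**, a group's data $d$ are the probabilities $P(Y_{x_j}=y_i|z)$.
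- In the **combined setting**, $d$ also contains the observational probabilities $P(x_j,y_i|z)$.

In either setting the possible data form a polytope $Q$. Let $L(d)$ and $U(d)$ be the least and greatest benefits compatible with $d$. In the binary combined setting these are the bounds of Li and Pearl [2019], which build on Tian and Pearl [2000]. As values of linear programs, $L$ and $U$ are continuous on $Q$, with $L$ convex and $U$ concave.

A *splitting* of $d$ is a finite convex combination $d=\sum_i\lambda_id_i$ with $\lambda_i>0$ and $d_i\in Q$. Every partition of a group gives a splitting. Conversely, every splitting arises by pooling groups with data $d_i$ in proportions $\lambda_i$.

## 3 Motivating Example

Take the vaccine benefit vector $(\beta,\gamma,\theta,\delta)=(2,-1,-1,-2)$ of Li and Pearl [2022]. Four groups of equal size all have $p=0.6$ and $q=0.4$, so that $f=2P(y_x,y'_{x'}|z)-0.8$. Table 1 lists their observational data and the resulting bounds.

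| Group | $P(x,y)$ | $P(x,y')$ | $P(x',y)$ | $P(x',y')$ | Bounds on $f$ |
|---|---|---|---|---|---|
| 1 | 0.6 | 0 | 0.4 | 0 | $[0.4,\ 0.4]$ |
| 2 | 0 | 0.4 | 0 | 0.6 | $[0.4,\ 0.4]$ |
| 3 | 0.5 | 0 | 0 | 0.5 | $[-0.4,\ -0.4]$ |
| 4 | 0.1 | 0.4 | 0.4 | 0.1 | $[-0.4,\ -0.4]$ |
| 1 and 2 pooled | 0.3 | 0.2 | 0.2 | 0.3 | $[-0.4,\ 0.4]$ |
| 3 and 4 pooled | 0.3 | 0.2 | 0.2 | 0.3 | $[-0.4,\ 0.4]$ |

*Table 1: Two profitable groups and two unprofitable groups with the same pooled data.*

A rule that respects the bounds selects groups 1 and 2 and rejects groups 3 and 4. The two unions have the same data, so they receive the same verdict. One union is therefore treated in the opposite way from both of its parts, whatever prior or decision criterion is used.

## 4 Main Results

Proofs of the theorems are in the appendix.

### 4.1 The Smallest Possible Reversal

**Definition 1 (Reversal).** An *estimate* is any function $F:Q\to\mathbb R$. Its *reversal* and *excess* are

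$$r(F)=\sup\max\Big\{0,\ \min_iF(d_i)-F(d),\ F(d)-\max_iF(d_i)\Big\},$$

$$\varepsilon(F)=\sup_d\max\{0,\ L(d)-F(d),\ F(d)-U(d)\},$$

where the first supremum is over all $d$ and all splittings of $d$. The estimate is *valid* if $\varepsilon(F)=0$ and *Simpson-free* if $r(F)=0$.

Let $S$ be the union of the closed edges of $Q$. The benefit is identified at each $e\in S$ (Lemma 10), and we denote it by $f(e)$. In the experimental setting $Q$ is a product of simplices, so $S$ consists of the mixtures of two neighboring types.

**Definition 2 (Inner bounds).** Optimizing over the splittings $d=\sum_i\lambda_ie_i$ with all $e_i\in S$, let

$$U^*(d)=\max\,\min_i f(e_i),\qquad L^*(d)=\min\,\max_i f(e_i).$$

Put

$$F^*=\tfrac12(L^*+U^*),\qquad \Lambda=\tfrac12\sup_d\,[U^*(d)-L^*(d)].$$

The inner bounds constrain estimates, and they need not contain the true benefit. They are quasiconcave and quasiconvex envelopes, a construction familiar from Lipnowski and Ravid [2020]. We write $\Lambda_E$ or $\Lambda_C$ to indicate the experimental or combined setting.

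**Theorem 3.** *In either setting, the following hold for all $m$, $n$ and $b$.*

*(a) $L\le L^*\le U^*\le U$.*

*(b) Every estimate satisfies $r(F)+\varepsilon(F)\ge\Lambda$. The estimate $F^*$ is valid and has $r(F^*)=\Lambda$.*

*(c) A valid Simpson-free estimate exists if and only if $\Lambda=0$. It is then unique and equals $F^*$.*

*(d) The condition $\Lambda=0$ is also necessary and sufficient for the existence of a Simpson-free $F$, valid or not, such that $F(d)>F(d')$ whenever $L(d)>U(d')$.*

Part (d) shows that the obstruction remains if one only wants to rank groups.

### 4.2 Binary Problems with Experimental Data

Let $I$ be the closed interval with endpoints $\beta,\delta$, and let $J$ be the one with endpoints $\gamma,\theta$. Define

$$F_1=\theta+(\beta-\theta)p-(\beta-\gamma)q,\qquad F_2=\theta+(\gamma-\delta)p-(\theta-\delta)q.$$

The function $F_1$ is Li and Pearl's formula for the benefit under monotonicity or gain equality.

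**Theorem 4.** *Let $m=n=2$. Then*

$$\Lambda_E=\tfrac12\operatorname{dist}(I,J).$$

*Thus, in the experimental setting, a valid Simpson-free estimate exists exactly when $I$ and $J$ intersect. If $\delta<\gamma\le\theta<\beta$, it equals $F_1$ where $F_1>\theta$, equals $F_2$ where $F_2<\gamma$, and elsewhere equals*

$$F_3=\frac{\beta(\theta-\delta)p+\theta(\beta-\gamma)(1-p)-(\beta-\gamma)(\theta-\delta)q}{(\theta-\delta)p+(\beta-\gamma)(1-p)}.$$

For $\delta<\theta<\gamma<\beta$, exchange $\gamma$ with $\theta$ and replace $(p,q)$ by $(1-q,1-p)$. These formulas cover every benefit vector in which compliers are strictly best and defiers strictly worst.

### 4.3 Adding Observational Data

**Theorem 5.** *Consider the combined setting.*

*(a) For all $m$ and $n$, $\Lambda_C$ is at least one quarter of the absolute interaction of each $2\times2$ subtable. A valid Simpson-free estimate exists if and only if $b$ is additive.*

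*(b) If $m=2$, then*

$$\Lambda_C=\tfrac12\max_d\,[U(d)-L(d)]=\min_{a\text{ additive}}\ \max_t|b(t)-a(t)|.$$

*For each $\tau\in[0,1]$, some estimate has $r=\tau\Lambda_C$ and $\varepsilon=(1-\tau)\Lambda_C$. The midpoint $(L+U)/2$ serves for $\tau=1$, and an A/B score serves for $\tau=0$.*

*(c) If $m=n=2$, then $\Lambda_C=|\sigma|/4$, which is half the distance between the midpoints of $I$ and $J$.*

Observational data can only narrow a group's bounds, and in doing so they can make reversals unavoidable. Part (b) also supports current practice: with two treatments and combined data, no valid estimate has a smaller worst-case reversal than the midpoint.

### 4.4 Nonbinary Problems with Experimental Data

A *level* is a number $c$ strictly between $\min b$ and $\max b$ that is not a payoff. For a level $c$, consider these linear conditions on an additive function $h$:

$$\frac{h(t)}{b(t)-c}>0\ \text{ for all }t,\qquad \frac{h(s)}{b(s)-c}=\frac{h(t)}{b(t)-c}\ \text{ for neighbors with }b(s)<c<b(t).\tag{1}$$

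**Theorem 6.** *Consider the experimental setting.*

*(a) For arbitrary $b$, choose any $m(n-1)+1$ distinct levels between each two consecutive distinct payoffs. Then $\Lambda_E=0$ if and only if (1) is feasible at every chosen level.*

*(b) Suppose either that $n\ge3$ and neighbors have different payoffs, or that $n=2$, $m\ge3$ and all payoffs are different. Then $\Lambda_E=0$ if and only if $b$ is additive.*

For rational payoffs, part (a) decides existence in time polynomial in the size of the payoff table. Part (b) shows that the open set of solutions in Theorem 4 is special to binary problems.

Some restriction on ties is needed in (b). Let $b(t)=\phi(\#\{j:t_j=1\})$ with $\phi$ increasing, and interpolate $\phi$ linearly between integers. The estimate $F=\phi\big(\sum_jP(Y_{x_j}=y_1|z)\big)$ is Simpson-free. It equals $f$ on $S$, because the count changes by at most one along an edge. Hence $U^*\le F\le L^*$ and $\Lambda_E=0$, although $b$ need not be additive.

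### 4.5 Selection Rules

A decision maker may only need to select or reject each group, with rejection worth zero.

**Definition 7 (Sure-thing rule).** A deterministic *rule* is a set $R\subseteq Q$ of data at which a group is selected. It is a *sure-thing rule* if $R$ and $Q\setminus R$ are convex, so that pooling groups with a common verdict preserves the verdict. The *provable loss* and *worst-case regret* of a rule are

$$\operatorname{loss}(R)=\max\Big\{0,\ \sup_{d\notin R}L(d),\ \sup_{d\in R}\,(-U(d))\Big\},$$

$$\operatorname{reg}(R)=\max\Big\{0,\ \sup_{d\notin R}U(d),\ \sup_{d\in R}\,(-L(d))\Big\}.$$

Regret measures the errors that the data leave possible, while provable loss measures those that the data make certain. Any rule that follows the bounds whenever they exclude zero has no provable loss.

**Theorem 8.** *(a) In either setting, the least provable loss of a sure-thing rule is*

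$$\rho=\max\Big\{0,\ \sup_d\min\{U^*(d),-L^*(d)\}\Big\}.$$

*(b) In the combined setting with $m=2$, $\rho$ equals the least worst-case regret of all deterministic rules. A single rule that thresholds an A/B score attains both minima. If $b$ takes both signs, then $\rho=0$ if and only if $b$ is additive.*

*(c) In the combined setting with $m=n=2$, suppose that $b$ takes both signs. Let $\Sigma=\beta+\gamma+\theta+\delta$. Put $B=-\min b$ if $\Sigma\ge0$, and $B=\max b$ otherwise. Then*

$$\rho=\frac{|\sigma|\,B}{|\Sigma|+4B}.$$

**Corollary 9.** *In the binary experimental setting, suppose that $\beta>0>\max\{\gamma,\theta,\delta\}$. A sure-thing rule with no provable loss exists. Every such rule selects when $F_1>0$ and rejects when $F_1<0$. These verdicts do not depend on $\delta$.*

## 5 Case Studies

### 5.1 Vaccination

For $(2,-1,-1,-2)$, Theorem 4 gives $\Lambda_E=0$. With experimental data, the unique valid Simpson-free estimate is $3(p-q)-1$ for $p\ge q$ and $(p-q)-1$ for $p\le q$. This is the lower bound $L$, so the midpoint has avoidable reversals.

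With combined data, $\Lambda_C=1/2$ and $\rho=(2\cdot2)/(2+8)=0.4$. Table 1 is therefore extremal: no example can force a provable loss above $0.4$ on every sure-thing rule.

### 5.2 Aversion to Harm

Ben-Michael et al. [2024] study the vector $(u_g-k,\,-k,\,-k,\,-u_l-k)$. Here $u_g>0$ is the gain from a useful treatment, $u_l>0$ is the loss from a harmful one, and $k$ is the cost. Suppose that $0<k<u_g$ and that only experimental data are available.

By Corollary 9, a sure-thing rule that follows conclusive bounds must treat when $u_g(p-q)>k$ and withhold treatment when $u_g(p-q)<k$. Apart from ties, the weight on harm can affect a verdict only if one of these two requirements is given up.

### 5.3 The Fraction Who Benefit

Let $m=2$, let the outcomes be ordered, and take $b(t)=\mathbf 1\{t_1>t_2\}$. Li and Pearl [2024] consider this objective for $n=3$. We claim that

$$\Lambda_E\ge\frac12-\frac1n,\qquad \Lambda_C=\frac12-\frac1{2n}.$$

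Let both experimental distributions be uniform. Splitting into the pure types $(j,j)$ gives $L^*=0$. For another splitting, form two groups for each $j<n$. Both put mass $1-2/n$ on $(j+1,j)$. One puts the remaining mass on $(1,j)$, and the other puts it on $(j+1,n)$. These $2(n-1)$ groups lie in $S$, have benefit $1-2/n$, and average to uniform marginals. Hence $U^*\ge1-2/n$, which proves the first claim.

The identity and cyclic-shift couplings of the uniform marginals have benefits $0$ and $1-1/n$. The additive function $(t_1-t_2)/n+(n-1)/(2n)$ is everywhere within $(n-1)/(2n)$ of $b$. Theorem 5(b) now gives the second claim.

On a fine outcome scale, every valid estimate of this probability therefore has a reversal of almost one half or more, even in a randomized trial.

## 6 Discussion

Our estimates depend only on the data of the group being scored. If one partition is fixed in advance, averaging estimates over its cells avoids reversals among unions of those cells, and the stratification can narrow the bounds [Mueller et al., 2022]. The score then depends on the chosen partition, and our lower bounds still apply to the method used within its cells.

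The groups in our constructions have some zero probabilities, but this is inessential. Mix each of them with the same small fraction of a population containing every type and treatment choice. Splittings are preserved and $L,U$ are continuous, so the same lower bounds on $r+\varepsilon$ and on provable loss hold for strictly positive populations.

We have not treated sampling error or the constraints of a causal diagram. For nonbinary payoffs with ties, Theorem 6(a) gives an exact test, but we do not list all solutions.

## 7 Conclusion

We determined the smallest Simpson reversal of any estimate lying within the tight bounds on the benefit function. With experimental data, a large class of binary problems has exactly one Simpson-free estimate. With combined data, gain equality and its additive generalization characterize when such an estimate exists. For two treatments and combined data, the least provable loss compatible with the sure-thing principle equals the minimax regret of deterministic rules.

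## 8 Appendix

We use a standard fact, which we call the *slicing property*. When a polytope is intersected with a hyperplane or a closed half-space, each vertex of the intersection lies on a closed edge of the original polytope.

### 8.1 Proof of Theorem 3

The proof rests on two lemmas.

**Lemma 10.** *On $S$ we have $L=U$. The extrema in Definition 2 are attained, and every splitting of $d$ satisfies*

$$U^*(d)\ge\min_iU^*(d_i),\qquad L^*(d)\le\max_iL^*(d_i).\tag{2}$$

*Proof.* By an *atom* we mean a type in the experimental setting, and a type together with a treatment choice in the combined setting. Distinct atoms have distinct 0–1 data vectors, so these vectors are exactly the vertices of $Q$. If a mixture of atoms lies on an edge, it is supported on the two endpoints, and its weights are determined. Thus $L=U$ on $S$.

Every $d$ splits into vertices. By Carathéodory's theorem, any splitting can be reduced to at most $\dim Q+1$ of its points, and dropping points does not worsen either objective. The extrema are attained because $S$ is compact and $f$ is continuous on it. Substituting optimal splittings of the $d_i$ into a splitting of $d$ gives (2). □

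**Lemma 11.** $L\le L^*\le U^*\le U$.

*Proof.* If $d=\sum_i\lambda_ie_i$ with $e_i\in S$, then $\sum_i\lambda_if(e_i)$ is a benefit compatible with $d$. Hence $\min_if(e_i)\le U(d)$ and $\max_if(e_i)\ge L(d)$. This proves the outer inequalities.

Suppose that $U^*(d)<c<L^*(d)$. Then $d$ lies outside both of the nonempty compact convex sets

$$K^+=\operatorname{conv}\{e\in S:f(e)\ge c\},\qquad K^-=\operatorname{conv}\{e\in S:f(e)\le c\}.$$

Choose affine functions $g^+,g^-$ that vanish at $d$ and are negative on $K^+,K^-$, respectively. Maximize $g^-$ over $Q\cap\{g^+\ge0\}$. The maximum is at least $g^-(d)=0$, and by the slicing property it is attained at some $e\in S$. Now $g^+(e)\ge0$ gives $f(e)<c$, while $g^-(e)\ge0$ gives $f(e)>c$. This is a contradiction. □

*Proof of Theorem 3.* Part (a) is Lemma 11.

For (b), we have $|F-f|\le\varepsilon(F)$ on $S$. Applying Definition 1 to the two optimal splittings of $d$ gives

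$$U^*(d)-\varepsilon(F)-r(F)\le F(d)\le L^*(d)+\varepsilon(F)+r(F).\tag{3}$$

Therefore $r(F)+\varepsilon(F)\ge\Lambda$. The estimate $F^*$ is valid by (a). For any splitting, (2) and (a) give

$$F^*(d)\ge U^*(d)-\Lambda\ge\min_iU^*(d_i)-\Lambda\ge\min_iF^*(d_i)-\Lambda.$$

In the same way, $F^*(d)\le\max_iF^*(d_i)+\Lambda$. Thus $r(F^*)=\Lambda$.

The existence statement in (c) follows from (b). If $r(F)=\varepsilon(F)=0$, then (3) reads $U^*\le F\le L^*$, so $F=F^*$ by (a).

For (d), if $\Lambda=0$ then $F^*$ has the required property. If $\Lambda>0$, choose $d$ with $U^*(d)>L^*(d)$. Let $(e_i)$ and $(e'_j)$ be optimal splittings for $U^*(d)$ and $L^*(d)$. Then $f(e_i)>f(e'_j)$ for all $i,j$, so a function as in (d) would satisfy

$$F(d)\ge\min_iF(e_i)>\max_jF(e'_j)\ge F(d),$$

which is impossible. □

### 8.2 Proof of Theorem 4

**Lemma 12.** *If $A,A'$ are relatively open subsets of $Q$ with disjoint convex hulls, then some affine function is positive on $A$ and negative on $A'$.*

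*Proof.* If either set is empty, use a constant. Otherwise, separation within the affine hull of $Q$ gives a nonconstant affine $h$ with $h\ge0$ on $A$ and $h\le0$ on $A'$. Neither set lies in a hyperplane, so $h$ takes both signs on $Q$. If $h(d)=0$ for some $d\in A$, a small step from $d$ toward a point with $h<0$ stays in $A$, a contradiction. The same argument applies to $A'$. □

A *cut* at a level $c$ is an affine function $h$ on $Q$ with $\operatorname{sign}h=\operatorname{sign}(f-c)$ on $S$. An edge *crosses* $c$ if the payoffs of its endpoints lie on opposite sides of $c$. The point of that edge where $f=c$ is its *crossing point*.

**Lemma 13.** *A cut at $c$ exists if and only if no $d$ satisfies $L^*(d)<c<U^*(d)$. Every cut $h$ satisfies*

$$h(d)\ge0\iff U^*(d)\ge c,\qquad h(d)\le0\iff L^*(d)\le c.\tag{4}$$

*Proof.* Let $h$ be a cut. If $U^*(d)\ge c$, then $d$ splits into points of $S$ with $h\ge0$, so $h(d)\ge0$. Likewise $U^*(d)>c$ implies $h(d)>0$. Conversely, if $h(d)\ge0$, split $d$ into vertices of $Q\cap\{h\ge0\}$. These lie in $S$ and have $f\ge c$, so $U^*(d)\ge c$. The statements for $L^*$ are symmetric. This proves (4) and excludes $L^*(d)<c<U^*(d)$.

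Now suppose that no such $d$ exists. The sets $\{U^*>c\}$ and $\{L^*<c\}$ are disjoint, and they are convex by (2). They contain the relatively open sets $\{L>c\}$ and $\{U<c\}$, respectively. Lemma 12 gives an affine $h$ with the correct strict sign at every point of $S$ where $f\ne c$. Since $c$ is not a payoff, the remaining points of $S$ are crossing points, and $h$ vanishes there by continuity. □

*Proof of Theorem 4.* Here $Q$ is the unit square with coordinates $(p,q)$. In cyclic order, its corners $(1,0),(1,1),(0,1),(0,0)$ have payoffs $\beta,\gamma,\delta,\theta$. Each level is crossed by two sides or by four. It is crossed by four exactly when $I$ and $J$ are disjoint and the level lies in the gap between them.

If two sides cross, the line through their crossing points divides the boundary into an arc with $f>c$ and an arc with $f<c$. So a cut exists. By Lemma 13, all but finitely many points of each interval $(L^*(d),U^*(d))$ lie in the gap. Hence $2\Lambda_E\le\operatorname{dist}(I,J)$.

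For the reverse inequality, split the center of the square along each diagonal. If $I$ lies above $J$, this gives $U^*\ge\min I$ and $L^*\le\max J$ at the center. The opposite order is symmetric, and the formula for $\Lambda_E$ follows.

Let $\delta<\gamma\le\theta<\beta$. Then $\Lambda_E=0$, and by (4), $F^*-c$ has the sign of a cut at $c$ throughout $Q$.

The function $F_1$ equals $f$ on the two sides through the complier corner. Thus $F_1-c$ is a cut for each $c\in(\theta,\beta)$. Both $F_1$ and $F^*$ are at most $\beta$. It follows that $F^*>\theta$ exactly where $F_1>\theta$, and that the two agree there. Applying the same argument at the defier corner, $F^*<\gamma$ exactly where $F_2<\gamma$, and the two agree there.

On the remaining region, $F^*\in[\gamma,\theta]$. Let $w>0$ be the denominator of $F_3$. Expanding gives

$$w(F_3-\theta)=(\theta-\delta)(F_1-\theta),\qquad w(F_3-\gamma)=(\beta-\gamma)(F_2-\gamma),$$

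so $F_3\in[\gamma,\theta]$ there as well. For $c\in(\gamma,\theta)$, the crossing sides are $p=0$ and $p=1$, and $F_3=f$ on both. The affine function $w(F_3-c)$ is therefore a cut. Hence $F^*-c$ and $F_3-c$ have the same sign for all such $c$, which forces $F^*=F_3$ on this region. □

### 8.3 Proof of Theorem 5

For a distribution $\mu$ on types, write $f(\mu)=\sum_tb(t)\mu(t)$.

**Lemma 14.** *Suppose that the types in the support of $\mu$ agree outside two coordinates $j,k$. Let $d_\mu$ be the combined data obtained when individuals choose between $x_j$ and $x_k$ by an independent fair coin. Then $d_\mu$ depends only on the marginals of $\mu$, and*

$$L^*(d_\mu)\le f(\mu)\le U^*(d_\mu).$$

*Proof.* The nonzero observational probabilities are halves of experimental ones, which proves the first assertion.

Apply the slicing property to the simplex of distributions on the support of $\mu$. It shows that $\mu$ is a mixture of distributions that have at most two support points and benefit exactly $f(\mu)$. Take one of these, with mass $\lambda$ on $s$ and $1-\lambda$ on $t$, and form two groups with this distribution. In the first, type $s$ chooses $x_j$ and type $t$ chooses $x_k$. In the second, the choices are exchanged. Pooling the two equally gives the independent fair coin.

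In any population compatible with the data of the first group, only $x_j$ and $x_k$ are chosen. Hence

$$P(Y_{x_j}=y_i,x_j)=P(x_j,y_i)=\lambda\mathbf 1\{i=s_j\},$$

$$P(Y_{x_j}=y_i,x_k)=P(Y_{x_j}=y_i)-P(x_j,y_i)=(1-\lambda)\mathbf 1\{i=t_j\}.$$

The analogous equations determine $Y_{x_k}$ given each choice, and all other potential outcomes are constant. So the data determine the population. The same is true of the second group.

We have split $d_\mu$ into points at which $L=U=f(\mu)$. Lemma 11 and (2) complete the proof. □

**Lemma 15.** *The function $b$ is additive if and only if every $2\times2$ subtable has interaction zero.*

*Proof.* Necessity is immediate. If all interactions vanish, the increment of $b$ from a given change in one coordinate is unaffected by changing any one other coordinate. It is therefore independent of all other coordinates. Summing increments from a fixed type gives an additive representation. □

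*Proof of Theorem 5.* (a) The uniform distributions on the two diagonals of a $2\times2$ subtable have the same marginals. Their benefits differ by half the interaction, so Lemma 14 gives the lower bound. Thus $\Lambda_C=0$ implies additivity by Lemma 15. Conversely, additivity gives $L=U$ and hence $\Lambda_C=0$. Now apply Theorem 3(c).

(b) Let $W$ be the maximum of $f(\mu)-f(\mu')$ over pairs of distributions with equal marginals. When $m=2$, Lemma 14 applies to every $\mu$. Therefore

$$W\le2\Lambda_C\le\max(U-L)\le W.$$

By linear programming duality, $\min_a\|b-a\|_\infty$ is the maximum of $\sum_tb(t)\nu(t)$ over signed measures $\nu$ with zero marginals and $\|\nu\|_1\le1$. These measures are exactly the half-differences $(\mu-\mu')/2$ of distributions with equal marginals. Indeed, given $\nu$, add a common nonnegative measure to $2\nu^+$ and $2\nu^-$ to bring both to mass one. So the minimum equals $W/2$.

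Let $a(d)$ be the A/B score of a minimizer, and let $M=(L+U)/2$. Put $F=\tau M+(1-\tau)a$. The score $a(d)$ is within $\Lambda_C$ of every compatible benefit, including $M(d)$. Hence $\varepsilon(F)\le(1-\tau)\Lambda_C$.

For any splitting, $\sum_i\lambda_iM(d_i)$ lies in $[L(d),U(d)]$, so it is within $\Lambda_C$ of $M(d)$. Since $a$ is affine,

$$\Big|F(d)-\sum_i\lambda_iF(d_i)\Big|\le\tau\Lambda_C.$$

Thus $r(F)\le\tau\Lambda_C$. Theorem 3(b) makes the bounds on $\varepsilon(F)$ and $r(F)$ equalities.

(c) In the binary case, every $\nu$ above is a multiple of $(1,-1,-1,1)$. The maximum is therefore $|\sigma|/4$. □

### 8.4 Proof of Theorem 6

In the experimental setting, the affine functions on $Q$ correspond to additive functions of the type, and edges join neighbors. Two affine functions that change sign along an edge have the same sign throughout it exactly when they are positive multiples of each other there. Hence the cuts at $c$ are exactly the solutions of (1).

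By Lemma 13, $\Lambda_E=0$ if and only if (1) is feasible at every level. In that case we fix a solution $h_c$ at each level and write

$$\kappa_c(t)=\frac{h_c(t)}{b(t)-c}>0.$$

**Lemma 16.** *If $\Lambda_E=0$, then every $3\times3$ subtable in which neighbors have different payoffs is additive.*

*Proof.* Say that two rows $u,v$ *overlap* if

$$O=(\min u,\max u)\cap(\min v,\max v)$$

is nonempty. We first show that overlapping rows differ by a constant.

At a level $c\in O$, each of the two rows has entries on both sides of $c$. Any two entries in a row are neighbors, so (1) makes $\kappa_c$ constant on each row. Call the constants $\kappa$ and $\kappa'$. Since $h_c$ is additive,

$$\kappa u_i-\kappa'v_i\quad\text{does not depend on }i.\tag{5}$$

In particular, the rows are ordered alike. Relabel so that $u_1<u_2<u_3$, $v_1<v_2<v_3$ and $u_2<v_2$. Since $u_2<\min\{u_3,v_3\}$ and $v_2>\max\{u_1,v_1\}$, the interval $(u_2,v_2)$ meets $O$. At a level in the intersection, the edge in column 2 crosses, so $\kappa=\kappa'$. Then (5) shows that $u-v$ is constant. The same statement holds for columns.

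If all pairs of rows overlap, the subtable is additive. Otherwise, two rows satisfy $\max u\le\min v$. Choose a column $l$ in which $u$ is not maximal and $v$ is not minimal. For each other column $i$,

$$\max\{u_i,u_l\}<\min\{v_i,v_l\},$$

where $u_i<v_i$ uses that neighbors differ. Thus column $l$ overlaps both other columns. All columns differ by constants, and the subtable is additive. □

**Lemma 17.** *If $\Lambda_E=0$, then every $2\times2\times2$ subtable with distinct payoffs is additive.*

*Proof.* Let $c$ be a level between the third and fourth smallest entries of this cube. The set $\{h_c<0\}$ is connected in the cube, because each vertex can move to a fixed minimizer of the additive function $h_c$, one coordinate at a time, without increasing it. We may therefore label the three lowest vertices $000$, $100$ and $010$.

Put $s_{ij}=b_{ij1}-b_{ij0}$. Let $a_2,a_3$ be the increments of $h_c$ in the second and third coordinates. The edges in the third direction at the three lowest vertices all cross $c$, so

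$$a_3=\kappa_c(000)s_{00}=\kappa_c(100)s_{10}=\kappa_c(010)s_{01}>0.$$

The edge from $100$ to $110$ also crosses. Computing $a_2$ on this edge and on the edge from $000$ to $010$ gives

$$a_2=\kappa_c(100)(b_{110}-b_{100})=\kappa_c(010)(b_{010}-c)-\kappa_c(000)(b_{000}-c).$$

Dividing by $a_3$, we obtain

$$\frac{b_{110}-b_{100}}{s_{10}}=\frac{b_{010}-c}{s_{01}}-\frac{b_{000}-c}{s_{00}}.\tag{6}$$

This holds for infinitely many $c$, so $s_{01}=s_{00}$. By symmetry, $s_{10}=s_{00}$. Equation (6) then gives $b_{110}-b_{100}=b_{010}-b_{000}$. All three faces through $000$ have interaction zero. Hence $b$ agrees with an additive function on the cube, except possibly at $111$.

Apply the same argument to $-b$. One of the three highest vertices also has interaction zero on all three of its faces. This vertex is not $000$, so one of those faces contains $111$. The agreement therefore extends to $111$. □

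*Proof of Theorem 6.* (a) Necessity was shown above. For sufficiency, fix an open interval $G$ between consecutive distinct payoffs, and let $D=m(n-1)=\dim Q$. The same edges cross every $c\in G$. Their crossing points $e_i(c)\in\mathbb R^D$ are affine in $c$. Let $N(c)$ be the matrix with rows $(1,e_i(c))$.

If a cut $h$ exists at $c$, the crossing points are the vertices of the $(D-1)$-dimensional polytope $Q\cap\{h=0\}$. Then $N(c)$ has rank $D$, and the coefficient vector of $h$ spans its kernel.

Each minor of order $D+1$ contains the constant column, so it is a polynomial in $c$ of degree at most $D$. It vanishes at the $D+1$ chosen levels and hence identically. Thus $N(c)$ has rank at most $D$ throughout $G$.

Let $H\subseteq G$ be the nonempty set of levels that have a cut. By Lemma 13, $H$ is the complement in $G$ of a union of open intervals, so it is closed in $G$. Near a point of $H$, the rank of $N(c)$ stays equal to $D$, so the cut extends to a continuously varying kernel vector. The corresponding affine function vanishes at the crossing points and keeps its strict signs at the vertices. It is therefore still a cut. So $H$ is also open, and $H=G$. Every level has a cut, and $\Lambda_E=0$.

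(b) Additivity implies $\Lambda_E=0$. Conversely, every $2\times2$ subtable lies in a $3\times3$ subtable when $n\ge3$, and in a $2\times2\times2$ subtable when $m\ge3$. Lemma 16 or Lemma 17 shows that all interactions vanish, and Lemma 15 applies. □

### 8.5 Proof of Theorem 8 and Corollary 9

*Proof of Theorem 8.* (a) Let $R$ be a sure-thing rule. If $d\notin R$, convexity of $R$ implies that some point of an optimal splitting for $U^*(d)$ is rejected. The benefit at that point is identified and is at least $U^*(d)$. The case $d\in R$ is symmetric. Thus

$$d\notin R\ \Rightarrow\ \operatorname{loss}(R)\ge U^*(d),\qquad d\in R\ \Rightarrow\ \operatorname{loss}(R)\ge-L^*(d).\tag{7}$$

This gives $\operatorname{loss}(R)\ge\rho$.

The convex sets $\{U^*>\rho\}$ and $\{L^*<-\rho\}$ are disjoint. They contain $\{L>\rho\}$ and $\{U<-\rho\}$, respectively. Apply Lemma 12 to the latter two sets to obtain $h$. Then $\{h>0\}$ is a sure-thing rule with provable loss at most $\rho$.

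(b) Let

$$\rho_0=\max\Big\{0,\ \max_{\mu,\mu'}\min\{f(\mu),-f(\mu')\}\Big\},$$

where $\mu,\mu'$ range over distributions with equal marginals. Lemma 11 gives $\rho\le\rho_0$, and Lemma 14 gives $\rho\ge\rho_0$. Every deterministic rule has regret at least $\rho_0$, because it gives the same verdict at $d_\mu=d_{\mu'}$.

For attainment we use the separation argument familiar from optimal recovery (see Donoho [1994]). Let $L_E,U_E$ be the experimental bounds. In the experimental polytope, the sets $\{U_E>\rho_0\}$ and $\{L_E<-\rho_0\}$ are convex, relatively open and disjoint. Lemma 12 gives an A/B score $h$ that is positive on the first and negative on the second. The combined bounds lie within the experimental ones. So the sure-thing rule $\{h>0\}$ has regret at most $\rho_0$, and hence provable loss at most $\rho_0$.

If $b$ is additive, then $\rho_0=0$. Suppose that $b$ is not additive and takes both signs. Choose a strictly positive distribution $\mu_0$ with $f(\mu_0)=0$. Choose a $2\times2$ subtable with nonzero interaction, and let $\nu$ be $1$ on one of its diagonals, $-1$ on the other, and $0$ elsewhere. For small $\eta>0$, the distributions $\mu_0\pm\eta\nu$ have equal marginals and benefits of opposite signs. Hence $\rho_0>0$.

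(c) Replacing $b$ by $-b$ leaves $\rho_0$ unchanged, so assume $\Sigma\ge0$. The pairs with equal marginals are $\mu_0\pm\eta(1,-1,-1,1)$, where $0\le\eta\le1/4$ and every entry of the distribution $\mu_0$ is at least $\eta$. In the better of the two orders,

$$\min\{f(\mu),-f(\mu')\}=\eta|\sigma|-|f(\mu_0)|.$$

For fixed $\eta$, the value $f(\mu_0)$ ranges over

$$\big[\eta\Sigma-(1-4\eta)B,\ \ \eta\Sigma+(1-4\eta)\max b\big].$$

The right endpoint is nonnegative, so

$$\rho_0=\max_{0\le\eta\le1/4}\Big(\eta|\sigma|-\max\{0,\ \eta(\Sigma+4B)-B\}\Big).$$

The four numbers $b(t)+B$ are nonnegative, with sum $\Sigma+4B$ and interaction $\sigma$. Hence $|\sigma|\le\Sigma+4B$. The expression is therefore nondecreasing up to $\eta=B/(\Sigma+4B)\le1/4$ and nonincreasing afterward. Its maximum is $|\sigma|B/(\Sigma+4B)$. □

*Proof of Corollary 9.* For every $c$ with $\max\{\gamma,\theta,\delta\}<c<\beta$, only the two sides through the complier corner cross $c$. So $F_1-c$ is a cut. Taking $c=0$, Lemma 13 gives $\rho=0$, and Theorem 8(a) supplies a sure-thing rule with no provable loss.

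If $F_1(d)>0$, then (4) at a small positive $c$ gives $U^*(d)>0$. By (7), every such rule selects $d$. If $F_1(d)<0$, then (4) at a small negative $c$ gives $L^*(d)<0$, and every such rule rejects $d$. □
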